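\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle_\nu}

\title{On the limits of learning an optimal tracking portfolio: The exact trade-off between information and capital injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what reinforcement learning can achieve in benchmark tracking with capital injection in an incomplete market. With known parameters, the optimal cost is a power function of the initial surplus. With unknown drift, a learner that observes only its own surplus has one decay exponent for each possible market. We characterize exactly the exponent profiles attainable by arbitrary algorithms, for every offline training budget proportional to the logarithm of the surplus. The characterization uses an auxiliary control problem in which the rate of information gain is added to the discount rate. The lower bound holds at every surplus level, and an algorithm based on a tempered posterior attains its exponents. For a benchmark independent of the stocks, we obtain in closed form the minimax exponent, the threshold below which never investing is minimax optimal, and the training time that is necessary and sufficient to match the exponent of an informed manager.

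\vspace{0.1in}
\noindent\textbf{Keywords}: Optimal tracking portfolio, capital injection, reflected diffusion process, continuous-time reinforcement learning, minimax lower bound, approachability

\vspace{0.1in}
\noindent\textbf{MSC 2020}: 93E35, 93E20, 91G10, 62C20
\end{abstract}

\section{Introduction}

A fund that must stay above a benchmark needs outside capital whenever its portfolio falls behind. The relaxed tracking formulation of \cite{BLY}, developed in \cite{BHYa,BHYb}, measures a portfolio by the expected discounted amount of this capital. Bo, Huang and Yu \cite{BHY} treat a benchmark with unhedgeable risk. For known parameters, they show that the minimal cost at relative surplus $y$ is $(1+y)^{-p}/p$, so the single number $p$ describes the whole value function. For unknown parameters, they extend the exploratory formulation of \cite{WZZ} and the q-learning of \cite{JZ} to reflected diffusions. Their learner chooses portfolios, observes the resulting surplus and injections, and is trained in a simulator. Their analysis justifies time discretization and horizon truncation, but does not bound the capital that the learned policy consumes. It leaves open how much capital any learner must spend, when exploration is worthwhile, and how much training is enough.

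Several lines of work are related to these questions. Regret bounds for continuous-time learning, such as those in \cite{STZ}, describe the growth of the excess cost with the number of episodes. Exact no-learning thresholds for a finite-horizon adaptive control problem appear in \cite{Jia}. The information ratio \cite{RVR} and the decision-estimation coefficient \cite{FKQR} weigh reward against information, and bound the expected regret up to constant or complexity factors. The closest work is the survival bandit problem of \cite{RHS}. For finitely many unrelated arms, it gives a Pareto-type lower bound on the ruin probability and matches it by dividing the budget among the arms. In our problem every portfolio carries information about the others, and we seek the entire attainable region. In \cite{HvPZ}, capital buffers are chosen from passively collected data whose length is proportional to the buffer. We use the same scaling, but both the data collection and the risk process are controlled. Trade-offs between error exponents across instances also arise in fixed-budget identification; see \cite{KTH,Deg}.

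The present paper answers the three questions at the level of the exponent. Suppose that the learner trains for a time $\vartheta\ln(1+y)$, with $\vartheta\ge0$, and may keep learning while it manages the fund. Our main result, Theorem \ref{thm:main}, states that a cost of at most $(1+y)^{-r(m)+o(1)}$ is attainable simultaneously in all markets $m$ if and only if
\begin{equation}\label{eq:intro}
\int r\,d\nu\le \hat p(\nu)+\vartheta I(\nu)\qquad\text{for every finitely supported prior }\nu .
\end{equation}
Here $I(\nu)$ is the largest available rate of information gain. The function $\hat p$ is the convex envelope of the exponent of an explicitly solvable control problem. That problem is the one in \cite{BHY}, with the drift replaced by its prior mean and the discount rate increased by the information rate of the current portfolio. No regularity of $r$ is needed, and the model class may be nonparametric. The lower bound behind \eqref{eq:intro} holds for every algorithm, training time and surplus level (Theorem \ref{thm:lower}).

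The criterion has concrete consequences. Without training, a learner that observes prices can match the informed exponent in every market. A learner that observes only its surplus can match it only on a set of drifts of dimension at most one (Proposition \ref{prop:feedback}). Suppose next that there are $d$ stocks, independent of a benchmark with moderate volatility $\sigma_Z$. If the squared Sharpe ratio is $2\alpha$, its direction is unknown, and the discount rate is $\rho$, then the minimax exponent without training solves
\[
\tfrac12\sigma_Z^2\,p(1+p)=\rho+\frac{((\alpha-\rho d)^+)^2}{4\alpha d}.
\]
For $\alpha\le\rho d$, never investing is exactly minimax optimal at every $y$ (Proposition \ref{prop:sphere}). We also compute the smallest training budget that restores the informed exponent in all markets (Proposition \ref{prop:training}).

The proofs combine three classical ideas. The first is the geometric mean of likelihood ratios, or Hellinger transform; see \cite{DSV}. The second is the exponential martingale method for ruin problems with investment \cite{Browne,GGS}. The third is Blackwell's approachability argument \cite{Bla} with an exponential potential \cite{CBL}. The new observation is that the drift of a tempered likelihood potential converges to the Hamiltonian that governs the geometric mean. The same control problem therefore gives both bounds.

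Section \ref{sec:model} defines the learning problem. Section \ref{sec:aux} introduces the auxiliary control problem and the lower bound. Section \ref{sec:RL} presents the algorithm and the main theorem, and Section \ref{sec:ex} works out the consequences for the market of \cite{BHY}. The proofs are in Section \ref{sec:proofs}.

\section{Market Model and Learning Formulation}\label{sec:model}

As in \cite{BHY}, the interest rate is zero, and the stocks and the benchmark satisfy
\[
\frac{dS^i_t}{S^i_t}=\mu_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j_t,\qquad
\frac{dZ_t}{Z_t}=h^\top dW_t+\beta\,dW^0_t .
\]
Here $(W^0,W)$ is a $(d+1)$-dimensional Brownian motion and $\sigma$ is invertible. We have $\beta=\kappa\sigma_Z$ and $|h|^2=(1-\kappa^2)\sigma_Z^2$, with $\sigma_Z>0$ and $\kappa\in(0,1]$. The manager injects the least capital needed to keep the fund above $Z$, and injections are discounted at rate $\rho>0$.

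Let $m=\sigma^{-1}\mu$, and let $1+Y$ be the ratio of the fund, injections included, to the benchmark. We call $u=\sigma^\top\pi$ the portfolio, where $\pi$ lists the fractions of the fund held in the stocks. After the change of measure with density $Z/Z_0$ (see \cite[Section 3]{BHY}), the cost per unit of $Z_0$ is $\E\int_0^\infty e^{-\rho t}dL_t$, where
\begin{equation}\label{eq:Y}
dY_t=(1+Y_t)\big(u_t^\top m\,dt+(u_t-h)^\top dW_t-\beta\,dW^0_t\big)+dL_t,\qquad Y_0=y\ge0 .
\end{equation}
The process $L$ reflects $Y$ at zero, and $(W^0,W)$ now denotes a Brownian motion under the new measure.

To specify what the learner sees, we embed \eqref{eq:Y} in a more general system. The learner chooses actions $a_t$ in a measurable space $\mathcal A$ and observes an $\R^n$-valued process $O$ such that
\begin{equation}\label{eq:system}
dO_t=f(a_t,m)\,dt+dB_t,\qquad dY_t=(1+Y_t)\,v(a_t)^\top dO_t+dL_t .
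\end{equation}
Here $B$ is a Brownian motion, the functions $f$ and $v$ are known and measurable in $a$, and $m$ is an unknown element of a nonempty set $\Theta$. Put $s(a)=|v(a)|$. We assume throughout:

\begin{itemize}
\item[\textbf{(A)}] We have $\inf_a s(a)>0$, and each $f(\cdot,m)$ is bounded. The set $\Theta$ is the union of an increasing sequence of sets $\Theta_j$ that are totally bounded for $D(m,m')=\sup_a|f(a,m)-f(a,m')|$.
\end{itemize}

The protocol of \cite{BHY}, in which the learner sees $(Y,L)$, is called \emph{surplus feedback} below. It corresponds to $\mathcal A=\R^d$, $n=1$ and
\begin{equation}\label{eq:surplus}
v(u)=s(u)=\sqrt{|u-h|^2+\beta^2},\qquad f(u,m)=u^\top m/s(u).
\end{equation}
Since $s(u)^2-\kappa^2|u|^2\ge(\sqrt{1-\kappa^2}\,|u|-\sigma_Z)^2$, we have
\begin{equation}\label{eq:sbound}
s(u)\ge\kappa\max\{|u|,\sigma_Z\}.
\end{equation}
Thus (A) holds for every $\Theta\subset\R^d$. Under \emph{price feedback} the learner sees $(S,Z)$. After removing known drifts, this corresponds to $n=d+1$, $v(u)=(u-h,\beta)$ and $f(u,m)=(m,h^\top m/\beta)$. Again (A) holds.

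\begin{remark}
We treat the volatilities as known, which only strengthens the lower bounds. They also pose no statistical difficulty. For fixed $\pi$, the quadratic variation of $Y$ reveals $s^2$ in an arbitrarily short time, and $(d+1)(d+2)/2$ such values determine this quadratic function of $\pi$.
\end{remark}

The learner trains free of charge during $[-T,0]$ and manages the fund from time $0$.

\begin{definition}\label{def:alg}
An algorithm with training time $T\ge0$ consists of a filtered probability space $(\Omega,(\F_t)_{t\ge-T},\mathbb P_0)$ satisfying the usual conditions, an $n$-dimensional $(\F_t)$-Brownian motion $O$, and a progressively measurable action process with $\int_0^t s(a_l)^2dl<\infty$ for all $t\ge0$. Its law in market $m$ has density on $\F_t$ equal to
\[
\Lambda_t(m)=\exp\Big(\int_{-T}^t f(a_l,m)^\top dO_l-\frac12\int_{-T}^t|f(a_l,m)|^2dl\Big).
\]
\end{definition}

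This is the weak formulation of \eqref{eq:system}, and the filtration may carry arbitrary randomization. The dynamics of $O$ do not involve $Y$, so training episodes can be concatenated. In particular, the definition covers the q-learning algorithm of \cite{BHY}, with $T$ equal to the total length of its episodes.

For $t,z\ge0$, define
\[
X_t=\int_0^t v(a_l)^\top dO_l-\frac12\int_0^t s(a_l)^2dl,\qquad \tau_z=\inf\{t\ge0:X_t=-z\}.
\]
We always write $x=\ln(1+y)$. Since $\ln(1+Y_t)=x+X_t+L_t$, Skorokhod's lemma gives $L_t=\sup_{l\le t}(-x-X_l)^+$. The cost in market $m$ is therefore
\begin{equation}\label{eq:cost}
J_m(y)=\int_x^\infty\Psi_m(z)\,dz,\qquad \Psi_m(z)=\E_0\big[\Lambda_{\tau_z}(m)e^{-\rho\tau_z}\mathbf 1_{\{\tau_z<\infty\}}\big].
\end{equation}
The expectation includes the randomness of the training data.

\begin{definition}
A function $r:\Theta\to[0,\infty)$ is attainable with budget $\vartheta\ge0$ if one can choose, for each $y$, an algorithm with training time $\vartheta\ln(1+y)$ in such a way that
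\[
\liminf_{y\to\infty}\frac{-\ln J_m(y)}{\ln(1+y)}\ge r(m)\qquad\text{for all }m\in\Theta .
\]
\end{definition}

We also consider the minimax cost $V_\Theta(y)=\inf\sup_{m\in\Theta}J_m(y)$, where the infimum runs over algorithms with $T=0$.

\section{The Auxiliary Control Problem with Information Discounting}\label{sec:aux}

A \emph{prior} is a finitely supported probability measure $\nu$ on $\Theta$. We write $\av{g}=\int g\,d\nu$ and $\Var_\nu g=\av{|g|^2}-|\av{g}|^2$. The information rate of an action, and its largest value, are
\[
I(a,\nu)=\tfrac12\Var_\nu f(a,\cdot),\qquad I(\nu)=\sup_{a}I(a,\nu).
\]
Fix $\nu$, and consider the tracking problem with the known drift $\av{f(a,\cdot)}$ and the discount rate $\rho+I(a,\nu)$. Its HJB equation with Neumann boundary condition is
\begin{equation}\label{eq:HJB}
\inf_a\Big\{\tfrac12s(a)^2(1+y)^2w''+v(a)^\top\av{f(a,\cdot)}(1+y)w'-\big(\rho+I(a,\nu)\big)w\Big\}=0,\quad w'(0)=-1.
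\end{equation}
For $q>0$, let
\[
w_q(y)=\frac{(1+y)^{-q}}{q}.
\]
With $w=w_q$, the expression in braces equals $H(a,\nu,q)w_q$, where
\begin{equation}\label{eq:H}
H(a,\nu,q)=\tfrac12q(1+q)s(a)^2-q\,v(a)^\top\av{f(a,\cdot)}-\rho-I(a,\nu).
\end{equation}
This is a convex quadratic in $q$ and is negative at $q=0$. Writing $b=v(a)^\top\av{f(a,\cdot)}-s(a)^2/2$, its positive root is
\begin{equation}\label{eq:root}
p(a,\nu)=\frac{b+\sqrt{b^2+2s(a)^2(\rho+I(a,\nu))}}{s(a)^2}\le\frac{3\av{|f(a,\cdot)|^2}^{1/2}+\sqrt{2\rho}}{s(a)} .
\end{equation}
Define
\[
p(\nu)=\sup_a p(a,\nu),\qquad \hat p(\nu)=\inf\Big\{\sum_j t_j\,p(\nu_j):\ \nu=\sum_j t_j\nu_j\Big\},
\]
where the infimum runs over finite convex combinations of priors. By \eqref{eq:root}, $p(\nu)$ is finite and $s$ is bounded along maximizing sequences. Hence $w_{p(\nu)}$ solves \eqref{eq:HJB}.

When $\nu$ is the point mass at $m$, we write $p(a,m)$ and $p(m)$. Under a constant action $a$, the Laplace transform of a Brownian passage time gives
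\begin{equation}\label{eq:const}
\Psi_m(z)=e^{-p(a,m)z}.
\end{equation}
We call $p(m)$ the \emph{oracle exponent}.

For a finite set $S\subset\Theta$, let $\Delta(S)$ be the simplex of priors on $S$, and put
\[
\mathcal R(S)=\{r:S\to[0,\infty):\ \av{r}\le p(\nu)\text{ for all }\nu\in\Delta(S)\}.
\]

\begin{lemma}\label{lem:envelope}
Each $p(a,\cdot)$ is positive, continuous and concave on $\Delta(S)$. Moreover, $\hat p(\nu)=\sup_{r\in\mathcal R(S)}\av{r}>0$ for all $\nu\in\Delta(S)$.
\end{lemma}

The prior in the auxiliary problem is never updated. Its value nevertheless bounds the cost of every learning algorithm.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every algorithm with training time $T$, every prior $\nu$ and every $y\ge0$,
\begin{equation}\label{eq:lower}
\prod_m J_m(y)^{\nu(m)}\ \ge\ e^{-TI(\nu)}\,\frac{(1+y)^{-\hat p(\nu)}}{\hat p(\nu)} .
\end{equation}
\end{theorem}

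\section{The Optimal Reinforcement Learning Algorithm}\label{sec:RL}

\subsection{Tempered posterior and switching rule}

Fix a finite set $S\subset\Theta$ with $N$ elements. A \emph{move} $c$ consists of an action and two functions $g_c:S\to\R^n$ and $k_c:S\to\R$. Given a tempering parameter $\delta>0$, we maintain scores and weights
\begin{equation}\label{eq:score}
d\xi_t(m)=g_{c_t}(m)^\top dO_t+k_{c_t}(m)\,dt,\qquad
\nu_t(m)=\frac{e^{\delta\xi_t(m)}}{\sum_{m'\in S}e^{\delta\xi_t(m')}} .
\end{equation}
For $\delta\ge0$, set
\[
K_c^\delta(\nu)=\av{k_c}+\tfrac12|\av{g_c}|^2+\tfrac\delta2\Var_\nu g_c .
\]
A family of moves is \emph{$\delta$-safe} if, for each $\nu\in\Delta(S)$, it contains a move with $K^\delta_c(\nu)<0$.

\medskip
\noindent\textbf{Algorithm 1 (Tempered posterior rule).} The input is a finite $\delta$-safe family, with $\delta>0$, and a stopping time $\tau^0$.
\begin{enumerate}
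\item At time $\tau^0$, set all scores to zero.
\item Select a move $c$ that minimizes $K^\delta_c(\nu_t)$, breaking ties in a fixed order.
\item Apply its action and update \eqref{eq:score} until $K^\delta_c(\nu_t)$ reaches zero. Then return to step 2.
\end{enumerate}

\begin{lemma}\label{lem:rule}
\begin{itemize}
\item[(i)] Every $\delta$-safe family has a finite $\delta$-safe subfamily. A $0$-safe family is $\delta$-safe for all sufficiently small $\delta>0$.
\item[(ii)] Algorithm 1 switches finitely often on bounded intervals. For every stopping time $\tau\ge\tau^0$ and every $m\in S$,
\[
\E_0\big[e^{\xi_\tau(m)}\mathbf 1_{\{\tau<\infty\}}\,\big|\,\F_{\tau^0}\big]\le N^{1/\delta}.
\]
\end{itemize}
\end{lemma}

Given a target $r:S\to[0,\infty)$, we associate with each action $a$ the \emph{trading move}
\begin{equation}\label{eq:trading}
g_a(m)=f(a,m)-r(m)v(a),\qquad k_a(m)=-\tfrac12|f(a,m)|^2-\rho+\tfrac12r(m)s(a)^2 .
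\end{equation}
Expanding the square and integrating \eqref{eq:score}, we obtain
\begin{equation}\label{eq:key}
K^0_a(\nu)=H(a,\nu,\av{r}),\qquad
e^{\xi_t(m)}=\frac{\Lambda_t(m)}{\Lambda_{\tau^0}(m)}\,e^{-\rho(t-\tau^0)-r(m)(X_t-X_{\tau^0})}.
\end{equation}
The first identity links the algorithm to the auxiliary control problem. The second shows that $\nu_t$ is a tempered posterior, tilted after losses towards markets with a high target exponent. The tilt is reminiscent of reward-biased estimation \cite{KB}. The actions are piecewise constant and depend only on past observations.

\subsection{Characterization of the attainable exponents}

The passage from finite to infinite classes uses the following estimate.

\begin{lemma}\label{lem:stable}
Let $\varepsilon\in(0,1)$ and $D(m,m')\le\varepsilon\sqrt{2\rho}$. Every algorithm with training time $T$ satisfies $\Psi_m(z)\le e^{\varepsilon\rho T}\Psi_{m'}(z)^{1-\varepsilon}$ for all $z\ge0$.
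\end{lemma}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\vartheta\ge0$. A function $r:\Theta\to[0,\infty)$ is attainable with budget $\vartheta$ if and only if
\begin{equation}\label{eq:criterion}
\av{r}\le\hat p(\nu)+\vartheta I(\nu)\qquad\text{for every prior }\nu .
\end{equation}
In that case, the algorithms can be chosen so that $J_m(y)\le(1+y)^{-r(m)+o(1)}$ uniformly on each $\Theta_j$. For $\vartheta=0$, the criterion is equivalent to $\av r\le p(\nu)$ for every prior $\nu$.
\end{theorem}

For a constant target, the tempering parameter can be chosen freely. This gives an explicit bound at every surplus level.

\begin{theorem}[Minimax Cost]\label{thm:minimax}
Let $\Theta$ be totally bounded and $p^*=\inf_\nu p(\nu)$. For $\delta\in(0,1)$, let $N_\delta$ be the smallest size of a $\delta\sqrt{2\rho}$-net in $(\Theta,D)$. Then $p^*>0$ and
\[
w_{p^*}(y)\le V_\Theta(y)\le N_\delta^{1/\delta}\,w_{(1-\delta)^2p^*}(y)\qquad\text{for all }y\ge0 .
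\]
In particular, $V_\Theta(y)=(1+y)^{-p^*+o(1)}$ as $y\to\infty$.
\end{theorem}

These results concern statistical limits. The nets used by the algorithm may have size exponential in $d$, and we make no claim of computational efficiency.

\section{Explicit Examples}\label{sec:ex}

We return to the market \eqref{eq:Y}, with surplus feedback unless stated otherwise. If $\nu$ has mean $\bar m$ and covariance matrix $C$, then
\begin{equation}\label{eq:Hsurplus}
H(u,\nu,q)=\tfrac12q(1+q)s(u)^2-q\,u^\top\bar m-\rho-\frac{u^\top Cu}{2s(u)^2}.
\end{equation}
For the point mass at $m$, the minimum over $u$ is attained only at $h+m/(1+q)$. It equals $-qF(q,m)$, where
\begin{equation}\label{eq:F}
F(q,m)=\frac{|m|^2}{2(1+q)}+h^\top m+\frac\rho q-\frac{\beta^2(1+q)}2 .
\end{equation}
Since $\partial_qF<0$, the oracle exponent $p(m)$ is the unique positive zero of $F(\cdot,m)$ and is smooth in $m$. The unique maximizer of $p(\cdot,m)$ is $u^*(m)=h+m/(1+p(m))$. This recovers the solution in \cite[Section 3]{BHY}, whose root $\lambda$ equals $p(m)/(1+p(m))$. Holding cash, that is, taking $u=0$, has the same exponent $p_0>0$ in every market, where
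\[
\tfrac12\sigma_Z^2\,p_0(1+p_0)=\rho .
\]

Our first result shows that $p^*$ governs the cost at every surplus level, including $y=0$. The constant depends neither on $d$ nor on $\Theta$.

\begin{proposition}\label{prop:ally}
Let $\Theta\subset\R^d$ be bounded, and let $c=\kappa^2p_0/(22(1+p_0))$. Then $w_{p^*}(y)\le V_\Theta(y)\le w_{cp^*}(y)$ for all $y\ge0$.
\end{proposition}

The next result compares the two observation schemes. Part (i) is what one expects from universal portfolios \cite{Cover}. Part (ii) shows that, under surplus feedback with $d\ge2$, every untrained learner falls short of the oracle exponent in almost every market.

\begin{proposition}\label{prop:feedback}
Let $\Theta=\R^d$ and $\vartheta=0$.
\begin{itemize}
\item[(i)] Under price feedback, the function $m\mapsto p(m)$ is attainable.
\item[(ii)] If $r$ is attainable under surplus feedback, then $r(m)<p(m)$ outside a countable union of Lipschitz curves.
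\end{itemize}
\end{proposition}

When $\kappa=1$, as in the empirical study of \cite{BHY}, the criterion can be evaluated in closed form. Let $\nu_\alpha$ be the uniform distribution on the $2d$ points of norm $\sqrt{2\alpha}$ that lie on the coordinate axes.

\begin{proposition}\label{prop:sphere}
Let $\kappa=1$, $\sigma_Z^2\le9\rho/2$ and $\alpha>0$. Let $\Theta\subset\{m:|m|^2\ge2\alpha\}$ be bounded and contain the support of $\nu_\alpha$. Then
\begin{equation}\label{eq:sphere}
\tfrac12\sigma_Z^2\,p^*(1+p^*)=\rho+\frac{((\alpha-\rho d)^+)^2}{4\alpha d}.
\end{equation}
If $\alpha\le\rho d$, then $V_\Theta(y)=w_{p_0}(y)$ for every $y\ge0$, and holding cash is minimax optimal.
\end{proposition}

\begin{remark}
As $\alpha\to\infty$, the ratio of $p^*$ to the oracle exponent at $|m|^2=2\alpha$ tends to $1/(2\sqrt d)$. Even for one stock, not knowing the sign of the drift asymptotically halves the exponent. The proof also identifies the right amount of exploration. At the least favourable prior $\nu_\alpha$, the maximizing portfolios satisfy $|u|^2=\sigma_Z^2(\alpha-\rho d)^+/(\alpha+\rho d)$. By comparison, the explicit Gaussian policy of \cite{BHY} gives $u$ the total variance $\rho$ in every market.
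\end{remark}

\begin{proposition}\label{prop:training}
Let $\kappa=1$, $\sigma_Z^2\le\rho/3$ and $\Theta=\R^d$. The function $m\mapsto p(m)$ is attainable with budget $\vartheta$ if and only if
\[
\vartheta\ \ge\ \vartheta^*:=\frac{2p_0\,d}{\sigma_Z^2(1+p_0)(1+2p_0)} .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

We prove the results in the order in which they were stated. The symbol $\mathcal E$ denotes the stochastic exponential.

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Fix $a$ and omit it from the notation. Let $f^\perp$ be the component of $f$ orthogonal to $v$. In \eqref{eq:root}, $b$ is affine in $\nu$, and the expression under the square root equals
\[
\av{(v^\top f-s^2/2)^2}+s^2\Var_\nu f^\perp+2\rho s^2 .
\]
This is continuous and concave in $\nu$, and it exceeds $b^2$. The first assertion follows.

Consequently $p$ is lower semicontinuous on $\Delta(S)$, and it is bounded by \eqref{eq:root}. By Carath\'eodory's theorem, $|S|+1$ terms suffice in the definition of $\hat p$. Passing to convergent subsequences of nearly optimal decompositions shows that the convex function $\hat p$ is lower semicontinuous. Hence $\hat p$ is the supremum of the affine minorants $\nu\mapsto\av r$ of $p$, where $r\in\R^S$.

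It remains to check that $r^+\in\mathcal R(S)$ for each such $r$. Let $t=\nu(r\ge0)$. The case $t=0$ is trivial. Otherwise, let $\nu_1$ be $\nu$ conditioned on $\{r\ge0\}$. Concavity and positivity give $p(a,\nu)\ge t\,p(a,\nu_1)$ for every $a$. Therefore
\[
\av{r^+}=t\langle r\rangle_{\nu_1}\le t\,p(\nu_1)\le p(\nu).
\]
Finally, concavity gives $\hat p\ge\min_{m\in S}p(a,m)>0$ for any fixed $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $z>0$ and write $\tau=\tau_z$. Put
\[
\psi_m=\E_0\Big[\frac{\Lambda_\tau(m)}{\Lambda_0(m)}e^{-\rho\tau}\mathbf 1_{\{\tau<\infty\}}\,\Big|\,\F_0\Big],
\]
so that $\Psi_m(z)=\E_0[\Lambda_0(m)\psi_m]$. The geometric mean of the likelihoods satisfies
\begin{equation}\label{eq:G}
G_t:=\prod_m\Lambda_t(m)^{\nu(m)}=M_t\exp\Big(-\int_{-T}^tI(a_l,\nu)\,dl\Big),
\end{equation}
where $M=\mathcal E\big(\int_{-T}^\cdot\av{f(a_l,\cdot)}^\top dO_l\big)$. The integrand is bounded, so $M$ is a martingale.

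Let $q=p(\nu)$ and $U_t=(G_t/G_0)e^{-\rho t-qX_t}$ for $t\ge0$. By It\^o's formula, the drift of $U$ is $U_tH(a_t,\nu,q)$. It is nonnegative because $q\ge p(a,\nu)$ for all $a$. For $t\le\tau$, we have
\[
0\le U_t\le e^{qz-\rho t}M_t/M_0 .
\]
The stopped process $U_{\cdot\wedge\tau}$ is thus a local submartingale dominated by a martingale, and hence a submartingale. It follows that
\[
1\le\E_0[U_\tau\mathbf 1_{\{\tau\le t\}}\mid\F_0]+e^{qz-\rho t}.
\]
Letting $t\to\infty$ and using the conditional H\"older inequality, we obtain
\begin{equation}\label{eq:cond}
\prod_m\psi_m^{\nu(m)}\ge\E_0\Big[\frac{G_\tau}{G_0}e^{-\rho\tau}\mathbf 1_{\{\tau<\infty\}}\,\Big|\,\F_0\Big]\ge e^{-p(\nu)z}\quad\text{a.s.}
\end{equation}

Given a decomposition $\nu=\sum_jt_j\nu_j$, apply \eqref{eq:cond} to each $\nu_j$, raise the result to the power $t_j$, and multiply. Along a minimizing sequence of decompositions, this yields $\prod_m\psi_m^{\nu(m)}\ge e^{-\hat p(\nu)z}$ almost surely. H\"older's inequality and \eqref{eq:G} now give
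\[
\prod_m\Psi_m(z)^{\nu(m)}\ge\E_0\Big[G_0\prod_m\psi_m^{\nu(m)}\Big]\ge e^{-TI(\nu)-\hat p(\nu)z}.
\]
Applying H\"older's inequality once more, to the integral over $z\in[x,\infty)$ in \eqref{eq:cost}, proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rule}]
(i) The open sets $\{K^\delta_c<0\}$ cover the compact set $\Delta(S)$, so finitely many of them suffice. For a finite $0$-safe family, $\min_cK^0_c$ is continuous and has a negative maximum, while the terms $\Var_\nu g_c$ are bounded. Such a family is therefore $\delta$-safe for small $\delta$.

(ii) There is $\varepsilon>0$ with $\min_cK^\delta_c\le-\varepsilon$ on $\Delta(S)$. By uniform continuity, the values of $\nu_t$ at successive switching times are at least a fixed distance apart. The coefficients in \eqref{eq:score} are bounded, so $\xi_t$ and $\nu_t$ would have limits at a finite accumulation point of the switching times. Hence there is no such point.

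Define the potential $\Phi_t=\big(\sum_{m\in S}e^{\delta\xi_t(m)}\big)^{1/\delta}$. As a function of $\xi$, its logarithm has gradient $\nu_t$ and Hessian $\delta(\operatorname{diag}\nu_t-\nu_t\nu_t^\top)$. It\^o's formula gives
\[
\frac{d\Phi_t}{\Phi_t}=\langle g_{c_t}\rangle_{\nu_t}^\top dO_t+K^\delta_{c_t}(\nu_t)\,dt .
\]
The rule keeps the drift nonpositive, so $\Phi$ is a positive supermartingale with initial value $N^{1/\delta}$. Since $e^{\xi_t(m)}\le\Phi_t$, optional sampling completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $k=1/\varepsilon$, $f_t=f(a_t,m)$ and $f'_t=f(a_t,m')$. The process $M=\mathcal E\big(\int_{-T}^\cdot(kf_l+(1-k)f'_l)^\top dO_l\big)$ is a positive supermartingale, and
\[
\Lambda_t(m)^k\Lambda_t(m')^{1-k}e^{-\rho t}
=M_t\exp\Big(\frac{k(k-1)}2\int_{-T}^t|f_l-f'_l|^2dl-\rho t\Big)\le e^{\rho T}M_t .
\]
Therefore $\Lambda_t(m)e^{-\rho t}\le(\Lambda_t(m')e^{-\rho t})^{1-\varepsilon}(e^{\rho T}M_t)^\varepsilon$. Evaluate this inequality at $\tau_z$ on $\{\tau_z<\infty\}$ and apply H\"older's inequality.
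\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity follows from \eqref{eq:lower} with $T=\vartheta x$, on taking logarithms, dividing by $x$ and letting $x\to\infty$. The last assertion holds because an affine function lies below $p$ if and only if it lies below $\hat p$. We now assume \eqref{eq:criterion} and prove sufficiency.

\emph{Step 1: trading on a finite class.} Fix a finite set $S\subset\Theta$, and let
\[
\mathcal R^\circ=\{t\,r':\ 0<t<1,\ r'\in\mathcal R(S)\}.
\]
Take $r'\in\mathcal R^\circ$. For each $\nu\in\Delta(S)$, we have $0\le\av{r'}<p(\nu)$, so $H(a,\nu,\av{r'})<0$ for some $a$. By \eqref{eq:key}, the trading moves with target $r'$ form a $0$-safe family. Lemma \ref{lem:rule}(i) provides $\delta>0$ and a finite $\delta$-safe subfamily.

Start Algorithm 1 with this subfamily at a stopping time $\tau^0\ge0$. Let $\ell\ge0$ be $\F_{\tau^0}$-measurable, and let $\tau\ge\tau^0$ be the first time at which $X=X_{\tau^0}-\ell$. Lemma \ref{lem:rule}(ii) and \eqref{eq:key} give, on $\{\tau^0<\infty\}$,
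\begin{equation}\label{eq:leg}
\E_0\Big[\frac{\Lambda_\tau(m)}{\Lambda_{\tau^0}(m)}e^{-\rho(\tau-\tau^0)}\mathbf 1_{\{\tau<\infty\}}\,\Big|\,\F_{\tau^0}\Big]\le C(r')\,e^{-r'(m)\ell},\qquad m\in S,
\end{equation}
where the constant $C(r')$ does not depend on $\tau^0$ or $\ell$.

\emph{Step 2: training on a finite class.} Fix $\varepsilon\in(0,1)$. We claim that there is $C\ge1$ such that, for every $x>0$, some algorithm with training time $\vartheta x$ satisfies
\begin{equation}\label{eq:finite}
\Psi_m(x)\le Ce^{-(r(m)-\varepsilon)x},\qquad m\in S .
\end{equation}
If $\vartheta=0$, then $r|_S\in\mathcal R(S)$. The claim follows from \eqref{eq:leg} with $r'=t\,r|_S$ and $t$ close to one.

Let $\vartheta>0$. For each pair $(a,r')\in\mathcal A\times\mathcal R^\circ$, define a \emph{training move} with action $a$ by
\[
g(m)=f(a,m),\qquad k(m)=-\tfrac12|f(a,m)|^2+\frac{r(m)-\varepsilon-r'(m)}{\vartheta}.
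\]
For this move,
\[
\vartheta K^0(\nu)=\av r-\varepsilon-\av{r'}-\vartheta I(a,\nu).
\]
By Lemma \ref{lem:envelope}, the supremum of $\av{r'}+\vartheta I(a,\nu)$ over all pairs is $\hat p(\nu)+\vartheta I(\nu)$. Thus \eqref{eq:criterion} implies that the training moves form a $0$-safe family. Choose a finite $\delta$-safe subfamily, with $\delta>0$, and let $r_1,\dots,r_e$ be the elements of $\mathcal R^\circ$ that occur in it. These choices do not depend on $x$.

Run Algorithm 1 with this subfamily during $[-\vartheta x,0]$. Let $t_j$ be the fraction of this period spent on moves containing $r_j$. The $t_j$ are $\F_0$-measurable and sum to one. The final scores are
\[
\xi_0(m)=\ln\Lambda_0(m)+x\Big(r(m)-\varepsilon-\sum_jt_jr_j(m)\Big).
\]
Lemma \ref{lem:rule}(ii) therefore gives
\begin{equation}\label{eq:trained}
\E_0\Big[\Lambda_0(m)\exp\Big(-x\sum_jt_jr_j(m)\Big)\Big]\le |S|^{1/\delta}e^{-(r(m)-\varepsilon)x}.
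\end{equation}

From time $0$, run the rules of Step 1 for $r_1,\dots,r_e$ in succession, ending the $j$-th run when $X$ has fallen by a further $t_jx$. The last run ends at $\tau_x$. Iterating \eqref{eq:leg}, we obtain
\[
\E_0\Big[\frac{\Lambda_{\tau_x}(m)}{\Lambda_0(m)}e^{-\rho\tau_x}\mathbf 1_{\{\tau_x<\infty\}}\,\Big|\,\F_0\Big]
\le\prod_jC(r_j)\,\exp\Big(-x\sum_jt_jr_j(m)\Big).
\]
Together with \eqref{eq:trained}, this proves \eqref{eq:finite}.

\emph{Step 3: general classes.} Fix an action $a_0$, and let all algorithms hold $a_0$ after $\tau_x$. By \eqref{eq:cost} and \eqref{eq:const},
\[
J_m(y)=\Psi_m(x)/p(a_0,m)\qquad\text{for all }m\in\Theta .
\]
The function $f$ is bounded on $\mathcal A\times\Theta_j$. Hence $p(a_0,\cdot)$ is bounded away from zero on $\Theta_j$. Moreover, \eqref{eq:criterion} at point masses gives $r(m)\le p(m)$, so $R_j:=\sup_{\Theta_j}r$ is finite by \eqref{eq:root}.

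Partition $\Theta_j$ into finitely many cells of diameter at most $\varepsilon\sqrt{2\rho}$. In each cell, choose a point at which $r$ is within $\varepsilon$ of its supremum over the cell. Apply Step 2 to the set $S$ of chosen points. For every $m\in\Theta_j$, Lemma \ref{lem:stable} gives
\[
\Psi_m(x)\le Ce^{\varepsilon\rho\vartheta x-(1-\varepsilon)(r(m)-2\varepsilon)x}
\le Ce^{-r(m)x+\varepsilon(R_j+2+\rho\vartheta)x}.
\]
Taking $\varepsilon$ small, we find $x_j$ such that, for every $x\ge x_j$, some algorithm with training time $\vartheta x$ has $J_m(y)\le e^{-(r(m)-1/j)x}$ throughout $\Theta_j$. We may assume that $x_j\uparrow\infty$. Using these algorithms for $x\in[x_j,x_{j+1})$ proves attainability and the stated uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Concavity gives $p^*\ge\inf_mp(a_0,m)>0$ for any fixed action $a_0$. The lower bound follows from Theorem \ref{thm:lower}, since $\hat p\le p$ and $w_q$ decreases in $q$.

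For the upper bound, let $S$ be a minimal net, and take the constant target $q=(1-\delta)p^*$ in \eqref{eq:trading}. Then $K^\delta_a(\nu)=H(a,\nu,q)+\delta I(a,\nu)$. If $p(a,\nu)\ge q$, convexity of $H$ in its last argument yields
\[
K_a^\delta(\nu)\le-\Big(1-\frac q{p(a,\nu)}\Big)\big(\rho+I(a,\nu)\big)+\delta I(a,\nu).
\]
Let $p(a,\nu)$ tend to $p(\nu)\ge p^*$. Since $I(\cdot,\nu)$ is bounded, the upper limit of the right side is at most $-\delta\rho$. The trading moves are therefore $\delta$-safe.

Run Algorithm 1 forever with a finite $\delta$-safe subfamily. Lemma \ref{lem:rule} and \eqref{eq:key} give $\Psi_m(z)\le N_\delta^{1/\delta}e^{-qz}$ for $m\in S$ and $z\ge0$. Lemma \ref{lem:stable} then gives $\Psi_m(z)\le N_\delta^{1/\delta}e^{-(1-\delta)qz}$ for all $m\in\Theta$. It remains to integrate over $z\ge x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ally}]
Only the upper bound needs proof. By the minimax theorem,
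\[
\Gamma:=\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \inf_{m\in\Theta}m^\top\Sigma m=\inf_\nu\lambda_{\max}\big(\av{mm^\top}\big).
\]
Hence \eqref{eq:root} and \eqref{eq:sbound} imply
\begin{equation}\label{eq:pstar}
p^*\le\frac{3\sqrt\Gamma+\sqrt{2\rho}}{\kappa^2\sigma_Z}.
\end{equation}

Write a maximizer as $\Sigma=\sum_i\lambda_ie_ie_i^\top$, with $(e_i)$ orthonormal. Let $u=\sigma_Z\sum_i\epsilon_i\sqrt{\lambda_i}\,e_i$, where the $\epsilon_i$ are independent uniform signs. Then $|u|=\sigma_Z$ and $s(u)\le2\sigma_Z$. Formula \eqref{eq:root} gives
\[
p(u,m)\ge\frac{2(u^\top m)^+}{s(u)^2}-1\ge\frac{(u^\top m)^+}{2\sigma_Z^2}-1 .
\]
A weighted sum $\zeta$ of independent signs satisfies $\E\zeta^4\le3(\E\zeta^2)^2$, and hence $\E|\zeta|\ge(\E\zeta^2/3)^{1/2}$. By symmetry, for every $m\in\Theta$,
\[
\E\,p(u,m)\ge q_1:=\frac{\sqrt\Gamma}{7\sigma_Z}-1 .
\]

Suppose that $q_1>0$. We divide the losses among the portfolios, as in \cite{RHS}. Cycle through the $2^d$ sign patterns, holding each portfolio until $X$ has fallen by a further $\varepsilon$. By \eqref{eq:const}, $\Psi_m(z)\le e^{-q_1(z-2^d\varepsilon)}$. Letting $\varepsilon\downarrow0$ gives $V_\Theta\le w_{q_1}$.

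Holding cash is always available, so in all cases $V_\Theta\le w_q$ with $q=\max\{p_0,q_1\}$. We have $\sqrt\Gamma\le7\sigma_Z(1+q)$ and $\sqrt{2\rho}\le\sigma_Z(1+q)$. Thus \eqref{eq:pstar} gives $p^*\le22(1+q)/\kappa^2\le q/c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:feedback}]
(i) Under price feedback, $f$ does not depend on $u$. Minimizing \eqref{eq:H} over $u$ gives, for $q>0$,
\[
\min_uH(u,\nu,q)=Q(q,\bar m)-\rho-\tfrac12\av{|f|^2},
\]
where
\[
Q(q,m)=\frac{q\beta^2}2+\frac12\Big(q\beta-\frac{h^\top m}\beta\Big)^2+\frac{|m|^2}{2(1+q)} .
\]
At a point mass, this yields $Q(p(m),m)=\rho+|f(m)|^2/2$. The function $Q$ is jointly convex, so Jensen's inequality gives $\min_uH(u,\nu,q)\le0$ at $q=\int p(m)\,\nu(dm)$. Hence $q\le p(\nu)$, and Theorem \ref{thm:main} applies.

(ii) Theorem \ref{thm:main} gives $r(m)\le p(m)$ for all $m$. Let $E=\{m:r(m)=p(m)\}$. Fix $m_0\in\R^d$ and put $u_0=u^*(m_0)$. We claim that there are a neighbourhood $U$ of $m_0$ and $c_0>0$ such that
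\begin{equation}\label{eq:cone}
|u_0^\top(m-m')|\ge c_0|m-m'|\qquad\text{for all }m,m'\in E\cap U .
\end{equation}
This makes $E\cap U$ a Lipschitz image of a subset of $\R$. Since countably many such neighbourhoods cover $\R^d$, the claim implies the assertion.

Suppose that \eqref{eq:cone} fails. Then there are pairs $m_k\pm t_ke_k\in E$ with $m_k\to m_0$, $0<t_k\to0$, and unit vectors $e_k\to e$ such that $u_0^\top e=0$. Let $\nu_k$ be uniform on the $k$-th pair.

By \eqref{eq:root} and $p(0,\nu_k)=p_0$, the function $p(\cdot,\nu_k)$ has a maximizer $u_k$, and these maximizers are bounded. Each limit point maximizes $p(\cdot,m_0)$, so $u_k\to u_0$. The mean of $\nu_k$ is $m_k$, and
\[
I(u_k,\nu_k)=\frac{t_k^2(u_k^\top e_k)^2}{2s(u_k)^2}=o(t_k^2).
\]
Formula \eqref{eq:root} therefore gives
\begin{equation}\label{eq:flat}
p(\nu_k)\le p(u_k,m_k)+o(t_k^2)\le p(m_k)+o(t_k^2).
\end{equation}

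On the other hand, $\nabla_mF(p(m_0),m_0)=u_0$. Differentiating $F(p(m),m)=0$ at $m_0$ in the direction $e$ shows that $e^\top\nabla p(m_0)=0$. A second differentiation gives
\[
e^\top\nabla^2p(m_0)e=\frac{-1}{(1+p(m_0))\,\partial_qF(p(m_0),m_0)}=:c_1>0 .
\]
By Taylor's formula, $\langle r\rangle_{\nu_k}=p(m_k)+c_1t_k^2/2+o(t_k^2)$. In view of \eqref{eq:flat}, this contradicts $\langle r\rangle_{\nu_k}\le p(\nu_k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
Here $h=0$ and $s(u)^2=|u|^2+\sigma_Z^2$. Write $u=|u|e$ with $|e|=1$, and set
\[
t=\sigma_Z^2/s(u)^2\in(0,1],\qquad A=\tfrac12\sigma_Z^2q(1+q),\qquad \omega=\alpha/d .
\]
Then \eqref{eq:Hsurplus} becomes
\begin{equation}\label{eq:Ht}
H(u,\nu,q)=\frac At-\rho-q\,u^\top\bar m-\frac{1-t}2\,e^\top Ce .
\end{equation}
The prior $\nu_\alpha$ has mean zero and satisfies $e^\top Ce=2\omega$ for every $e$. For this prior, $H\le0$ is equivalent to $A\le t(\rho+\omega(1-t))$. The right side is maximal at $t=\min\{1,(\rho+\omega)/(2\omega)\}$, and its maximum is the right side of \eqref{eq:sphere}. Thus $q:=p(\nu_\alpha)$ solves \eqref{eq:sphere}.

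We must show that $p(\nu)\ge q$ for every prior $\nu$ on $\Theta$. If $\omega\le\rho$, then $q=p_0=p(0,\nu)$. In this case, Theorem \ref{thm:lower} gives $V_\Theta\ge w_{p_0}$, and holding cash attains equality.

Now let $\omega>\rho$, and keep the maximizing value $t\in(1/2,1)$. Then
\[
A=\omega t^2,\qquad A/t-\rho=\omega(1-t),\qquad |u|^2=\sigma_Z^2(1-t)/t .
\]
Given $\nu$, write $|\bar m|=\chi\sqrt{2\alpha}$. Since $|m|^2\ge2\alpha$ on $\Theta$, we have $\tr C\ge2\alpha(1-\chi^2)^+$. Choose orthonormal coordinates in which $\bar m=(|\bar m|,0,\dots,0)$, and take $e=d^{-1/2}(1,\epsilon_2,\dots,\epsilon_d)$ with independent uniform signs. Then $e^\top\bar m=\chi\sqrt{2\omega}$ and $\E[e^\top Ce]=\tr C/d$. Averaging \eqref{eq:Ht} over the signs gives
\[
\E H(u,\nu,q)\le\omega(1-t)\min\{\chi^2,1\}-q|u|\sqrt{2\omega}\,\chi
\le\chi\big(\omega(1-t)-q|u|\sqrt{2\omega}\big).
\]
The assumption $\sigma_Z^2\le9\rho/2$ implies $q\ge p_0\ge1/3$, and hence $2\sigma_Z^2q^2\ge A$. It follows that
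\[
2q^2|u|^2\ge\omega t(1-t)\ge\omega(1-t)^2 .
\]
Thus $\E H\le0$, so some choice of signs gives $H(u,\nu,q)\le0$. This means that $p(\nu)\ge q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:training}]
By \eqref{eq:F}, $p(m)=P(|m|^2)$, where $P$ is the inverse of the increasing function
\[
\varphi(q)=\sigma_Z^2(1+q)^2-2\rho(1+1/q),\qquad q\ge p_0 .
\]
The assumption $\sigma_Z^2\le\rho/3$ means that $p_0\ge2$. Hence $\varphi''(q)=2\sigma_Z^2\big(1-p_0(1+p_0)/q^3\big)\ge0$, and $P$ is concave. Moreover, $\varphi'(p_0)=\sigma_Z^2(1+p_0)(1+2p_0)/p_0$, so $\vartheta^*=2dP'(0)$.

Let $\nu$ have mean $\bar m$ and covariance matrix $C$. Then
\[
I(\nu)=\tfrac12\lambda_{\max}(C)\ge\frac{\tr C}{2d}.
\]
Dropping the information term in \eqref{eq:root} shows that $p(\nu)\ge p(\bar m)$. Each $p(u,m)$ is convex in $m$, so $\nu\mapsto p(\bar m)$ is convex. Therefore $\hat p(\nu)\ge p(\bar m)$. Concavity of $P$ now gives
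\[
\int p(m)\,\nu(dm)\le P(|\bar m|^2+\tr C)\le p(\bar m)+P'(0)\tr C\le\hat p(\nu)+\vartheta^*I(\nu).
\]
By Theorem \ref{thm:main}, every budget $\vartheta\ge\vartheta^*$ suffices.

Conversely, take $\nu=\nu_\alpha$ with $0<\alpha\le\rho d$. The preceding proof gives $\hat p(\nu_\alpha)\le p(\nu_\alpha)=p_0=P(0)$, and $I(\nu_\alpha)=\alpha/d$. Thus \eqref{eq:criterion} requires
\[
P(2\alpha)\le P(0)+\vartheta\alpha/d .
\]
Letting $\alpha\downarrow0$ yields $\vartheta\ge2dP'(0)=\vartheta^*$.
\end{proof}

\end{document}
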